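# Label-Free Coordination in the Long Run: A Formula, a Method and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents trained without common labels can try to build conventions while they play. We determine how much this achieves when a finite cooperative game with arbitrary private observations is repeated, which includes playing one Dec-POMDP for many episodes. The answer depends on who can hear whom. Suppose that, of any two agents, at least one can hear the other, possibly through intermediaries. We then give a finite formula for the optimal long-run label-free reward, and a method that attains it with total loss $O(\log M)$ over $M$ rounds of a fixed game. The method uses a common signaling protocol but no common tie-breaking function. For two agents, the formula is self-play on the reward averaged over the relabelings that observations cannot reveal. For every other hearing pattern, we prove that the long-run value is uncomputable. Even with two agents, one state and one nontrivial symmetry, it is undecidable whether label-free agents can earn almost the full self-play reward or almost nothing.

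## 1 Introduction

In zero-shot coordination (ZSC), agents are trained separately and must cooperate when they first meet (Hu et al., 2020). Treutlein et al. (2021) made this precise as the *label-free coordination (LFC) problem*, in which every party trains on a privately relabeled copy of the environment. They proved that the optimal LFC value is the maximum of the *other-play (OP)* objective, and that a shared tie-breaking function attains it.

Part of what is lost with the labels can be regained at test time. Consider the lever game of Hu et al. (2020), where two agents must pull the same lever, nine levers pay 1, and a tenth pays 0.9. In a single round, label-free agents should settle for 0.9. If the game is repeated and they see each other's choices, they can soon agree on a better lever. If they can exchange messages but never learn anything about the levers pulled, they cannot.

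This ability to form conventions is why Treutlein et al. prefer their symmetries to those of Harsanyi and Selten, which rule it out. They ask for a "Goldilocks" symmetry concept that permits as much coordination as possible without requiring tie-breaks. Behind this lies a more basic question: *how much coordination can interaction produce?* We answer it for repeated games with any number of agents and any observation structure.

First, we define when one agent *hears* another, and call two agents a *fork* if neither hears the other. For games without a fork, we give an exact formula for the long-run value (Section 4). It identifies the symmetries that still matter after long interaction.

Second, we give a method that attains this value with logarithmic total loss, an order that cannot be improved in general (Section 5). Each party may break ties in its own way.

Third, we show that forks are exactly where computability ends (Section 6). For any hearing pattern with a fork, a one-state game can simulate an arbitrary probabilistic automaton. With common labels, such a game is solved by finding the largest entry of a table. Without them, its long-run value cannot even be approximated, and the time needed to form good conventions has no computable bound.

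The main text states the results and explains the ideas. Complete proofs are in Appendices A and B.

## 2 Related work

**Coordination without a common language.** The closest earlier work is by Crawford and Haller (1990), who study optimal symmetry-respecting play in repeated coordination games with observed actions. Kuusisto and Rönnholm (2021) find optimal protocols for the hardest two-player win-lose games of this kind. Blume and Franco (2007) treat feedback about success and failure. Brafman and Tennenholtz (2003) give learning algorithms for common-interest games with observed payoffs. Goldman et al. (2007) and Leshno and Sudan (2013) study how agents come to share the meaning of messages. We require neither actions nor rewards to be observed, so full coordination may be unattainable, and the task is to determine what remains attainable.

**Zero-shot coordination.** Work since Treutlein et al. (2021) includes broader symmetry groups (Muglich et al., 2025), the complexity of symmetries in one-shot games (Tewolde et al., 2025), and uniqueness under entropy regularization (Forkel et al., 2025). Lee et al. (2026) argue for the importance of test-time coordination. We know of no published characterization of the long-run LFC value under general observations.

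**Undecidability.** Long-run POMDP planning is undecidable because a hidden state can run a probabilistic automaton (Madani et al., 2003). Our games have a single state. We borrow the term "fork" from distributed synthesis, where incomparable information makes temporal specifications undecidable (Pnueli and Rosner, 1990; Finkbeiner and Schewe, 2005).

**Tools.** Our encoding is a form of split-state non-malleable code (Dziembowski et al., 2010). Its existence proof follows the probabilistic method for non-malleable extractors (Dodis and Wichs, 2009; Cheraghchi and Guruswami, 2014). Inequality (4) is a simple case of the monotonicity of maximal correlation (Witsenhausen, 1975; Beigi and Gohari, 2015). The main new step is Proposition 11, a bound on adaptive play whose error does not grow with the number of rounds.

## 3 Background

**Repeated games.** A *stage game* has agents $\mathcal N=\{1,\dots,N\}$, finite action sets $\mathcal A_i$, finite observation sets $\mathcal O_i$, a reward function $R$, and an observation kernel $W$. In each round, the agents choose a joint action $a$ and earn $R(a)$. A joint observation $o\sim W(\cdot\mid a)$ is drawn, of which agent $i$ sees only $o_i$. Agents remember their own histories and randomize independently. We write $J_M(\pi)$ for the expected total reward of a joint policy $\pi$ over $M$ rounds.

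An *automorphism* $g$ consists of a permutation of the agents and bijections $\mathcal A_i\to\mathcal A_{gi}$ and $\mathcal O_i\to\mathcal O_{gi}$ such that $R(ga)=R(a)$ and $W(go\mid ga)=W(o\mid a)$. It acts on policies by $(g^*\pi)_{gi}(ga_i\mid g\tau_i)=\pi_i(a_i\mid\tau_i)$, where $\tau_i$ is a local history.

**Other-play.** Fix a group $G$ of automorphisms. Let $g_1,\dots,g_N$ be independent and uniform in $G$, drawn once for all rounds. The optimal OP value is

$$V_M=\max_\pi\ \mathbb E\,J_M\big(((g_i^*\pi)_i)_{i\in\mathcal N}\big).$$

Thus agent $i$ runs the local policy of its *private role* $g_i^{-1}i$, in private labels that $g_i$ translates to the true ones.

A stage game repeated $M$ times is a one-state Dec-POMDP. When $G$ is its full automorphism group, $V_M$ is the optimal value of the LFC problem (Treutlein et al., 2021, Section 5). In that problem, each *principal* runs a common learning algorithm on an independently relabeled copy and contributes one agent. Whenever we speak of a one-state Dec-POMDP, $G$ is the full group.

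The definition also covers $M$ episodes of an arbitrary finite-horizon Dec-POMDP $D$ under fixed private labels. Take deterministic local policies as actions, local histories as observations, expected return as reward, and the group induced by $\mathrm{Aut}(D)$ as $G$.

## 4 Formalism and analysis of long-run coordination

### 4.1 Hearing and forks

**Definition 1 (Long-run value).** The long-run label-free value is $V_\infty=\lim_{M\to\infty}V_M/M$.

The limit exists, and $V_M\le MV_\infty$ (Appendix A.1).

Call a set $B$ of agents *closed* if the marginal law $W_B(\cdot\mid a)$ of its observations depends only on its own actions $a_B$. A function that depends only on $a_B$, and also only on $a_{B'}$, depends only on $a_{B\cap B'}$. Hence intersections of closed sets are closed.

**Definition 2 (Hearing).** Let $B(i)$ be the smallest closed set containing $i$. Agent $i$ *hears* $j$ if $j\in B(i)$. A *fork* is a pair of agents neither of whom hears the other.

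Hearing is a preorder. With two agents, 2 hears 1 exactly when the law of $o_2$ depends on $a_1$, however weakly. With more agents, the definition also accounts for relays and for signals split among several receivers.

Without a fork, the distinct sets $B(i)$ form a chain $B_1\subset\dots\subset B_n=\mathcal N$. Put $B_0=\emptyset$ and call $C_k=B_k\setminus B_{k-1}$ the $k$th *layer*. Then $B(i)=B_k$ for $i\in C_k$. Automorphisms permute the sets $B(i)$ and preserve their sizes, so each $B_k$ is a union of $G$-orbits.

### 4.2 The value without forks

A *local relabeling* $\lambda$ consists of a permutation of the agents and bijections of their labels, such that on each single agent it agrees with some element of $G$. Different agents may use different elements. Local relabelings form a group $\mathcal L\supseteq G$. Put $W^\lambda(o\mid a)=W(\lambda o\mid\lambda a)$, and let $W^\lambda_k$ be its marginal kernel on $B_k$.

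**Definition 3 (Plan).** A *plan* $f$ consists of maps $f_k$ from the finitely many kernels $W_k^\lambda$ to joint actions of layer $C_k$. Define

$$V^*=\max_f\ \frac1{|\mathcal L|}\sum_{\lambda\in\mathcal L}R\Big(\lambda\big(f_1(W_1^\lambda),\dots,f_n(W_n^\lambda)\big)\Big).$$

In words, each layer chooses an action after learning the observation kernel of the agents it hears, expressed in their private labels.

**Theorem 4.** *For every stage game without a fork and every group $G$ of its automorphisms, there is a constant $C$ such that*

$$MV^*-C\log M\ \le\ V_M\ \le\ MV^*\qquad(M\ge2).$$

*In particular, $V_\infty=V^*$. There is such a game with $MV^*-V_M=\Omega(\log M)$.*

The formula often simplifies. Let $K=\{\lambda\in\mathcal L:W^\lambda=W\}$ be the group of *unobservable* relabelings.

**Corollary 5.** *Suppose that all agents hear each other, or that there are two agents and at least one hears the other. Then*

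$$V_\infty=\max_a\ \frac1{|K|}\sum_{k\in K}R(ka).$$

All agents are transformed by the same $k$, so this is an ordinary self-play problem with an averaged reward. If $K$ preserves $R$, missing labels cost nothing in the long run.

For example, add cheap talk to the lever game and leave the levers unobserved. Then $K$ permutes each agent's nine equal levers independently, so $V_\infty=0.9$. If the agents also get a noisy but informative indication of whether they matched, then $K$ preserves matching and $V_\infty=1$.

## 5 Aligning labels at test time

To attain $V^*$, agents experiment, pool their data, identify the kernels $W_k^\lambda$, and follow an optimal plan. The difficulty is that pooling requires a language, while the agents share no names for actions, observations, or each other.

One distinction survives every relabeling: whether a distribution has changed. Our agents therefore hold random actions fixed, and a sender transmits a 1 by redrawing its action. Listeners test for a change in their observations. Random identifiers separate symmetric agents.

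The same channel can carry the choice among optimal plans. Let a *selection rule* $\chi$ choose an optimal plan for each labeled game. It need not treat isomorphic games consistently.

**Proposition 6.** *There are learning algorithms $\sigma^\chi$, indexed by selection rules, with the following property. Fix a one-state Dec-POMDP without a fork. If the principals apply $\sigma^{\chi_1},\dots,\sigma^{\chi_N}$ to independently relabeled copies, then for arbitrary $\chi_1,\dots,\chi_N$ their agents earn at least $MV_\infty-O(\log M)$ in expectation over $M$ rounds.*

The principals still share the signaling protocol, but it expresses no preference among the game's optimal plans.

## 6 Forks make the long-run value uncomputable

A *probabilistic automaton* has states $\{0,\dots,m-1\}$, start state 0, a nonempty set of accepting states, and a rational stochastic matrix for each letter of a finite alphabet. Its value $\mathrm{val}$ is the supremum of its acceptance probability over all words.

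**Theorem 7.** *Fix a preorder on the agents that has a fork. Given a probabilistic automaton and a rational $\varepsilon\in(0,1)$, one can compute a one-state Dec-POMDP with rational data, this hearing relation, and exactly two automorphisms, such that*

$$\mathrm{val}\le V_\infty\le\mathrm{val}+\varepsilon .$$

*Its rewards lie in $[-1,1+\varepsilon]$, and its largest reward is at least 1.*

The environment has no memory, so we store the automaton's state in the agents' memories. Each of two agents observes a uniformly random symbol, and the pair of symbols encodes a state. If both play their symbols back together with a letter, they receive a fresh encoding of the next state. Playing an encoding of an accepting state is rewarded.

With common labels, the agents would simply play a fixed accepting pair. But every encoding also carries a sign, and the agents do not know whether their sign conventions agree. A fabricated pair is therefore as likely to be punished as rewarded. The work lies in showing that combining observations from many rounds does not help appreciably either.

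**Corollary 8 (Dichotomy).** *Fix a preorder, and consider one-state Dec-POMDPs with rational data and this hearing relation.*

1. *If it has no fork, $V_\infty$ is a rational number computable from the game.*
2. *If it has a fork, then for every fixed $\varepsilon\in(0,\frac12)$ it is undecidable to distinguish $V_\infty\ge1-\varepsilon$ from $V_\infty\le\varepsilon$. In the first case, no computable function of the game bounds the least $M$ with $V_M\ge M/2$.*

## 7 Open issues

For games without forks, our results give a long-horizon counterpart of the Goldilocks concept. They identify the maximal attainable coordination and reach it without common tie-breaks. They do not settle the question for a fixed horizon. They also do not remove every convention, since the protocol is one, and the constant in Theorem 4 may be very large.

Our hard instances are large and rely on an exact absence of signaling within the fork. It would be useful to identify natural classes of games with forks whose value is computable.

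## 8 Conclusion and future work

Whether the long-run value of label-free coordination can be computed is decided by who hears whom. Without forks, it has a finite formula and is attained with logarithmic loss. With a fork, one unknown sign suffices for undecidability. A next step is to find what is attainable when even the signaling protocol must be established at test time.

# Appendix

Appendix A proves Theorem 4, Corollary 5 and Proposition 6. Appendix B proves Theorem 7 and Corollary 8.

## A Games without forks

### A.1 The limit and the upper bound

In any stage game, let $w_t$ be the largest expected reward in round $t$ under OP. Then $V_M\le M\sup_t w_t$. Conversely, the agents can attain $w_t$ in round $t$ and repeat their actions from then on. Hence the limit exists, and

$$V_\infty=\sup_t w_t.\tag{1}$$

Now assume there is no fork. We show that $w_t\le V^*$.

Let $\hat\pi=((g_i^*\pi)_i)_i$ be the random policy in the OP objective. If $\lambda\in\mathcal L$ agrees with $h_j\in G$ on agent $j$, then $(\lambda^*\hat\pi)_{\lambda j}=((h_jg_j)^*\pi)_{\lambda j}$. The elements $h_jg_j$ are again independent and uniform, so $\lambda^*\hat\pi$ has the same law as $\hat\pi$. It therefore suffices to bound the round-$t$ reward of $\lambda^*\pi'$, for a fixed policy $\pi'$ and uniform $\lambda$.

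This is the reward $R(\lambda a)$, where $a$ is the round-$t$ action of $\pi'$ run against $W^\lambda$. Since $B_k$ is closed, the law of $a_{B_k}$ depends on $\lambda$ only through $W_k^\lambda$. The same holds for the conditional law of $a_{C_k}$ given $a_{B_{k-1}}$.

Sample the layers in order from these conditional laws, using auxiliary randomness independent of $\lambda$. The kernel $W_k^\lambda$ determines $W_j^\lambda$ for $j<k$. So for each value of the auxiliary randomness, $a_{C_k}$ is a function of $W_k^\lambda$, and we obtain a plan. Averaging gives $w_t\le V^*$.

### A.2 Broadcasting without labels

**Lemma 9.** *Fix a finite message set and $\delta>0$. There is a protocol of fixed length such that, for any private labels and any messages held by the agents, with probability at least $1-\delta$ every agent $i$ outputs the multiset of messages of $B(i)$.*

*Proof.* Each agent draws a random slot from a set so large that all slots differ with probability at least $1-\delta/2$. Condition on this event.

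The protocol has $N$ phases, each with one window per slot. In its window, an agent sends its *record*: its slot, its message, and its observations in earlier phases. Records are bit strings that begin with 1 and have a fixed length in each phase.

Sending a bit takes $u$ trials of $2u$ rounds. In a trial, every agent draws a uniform action and holds it. The only exception is that the sender redraws its action at half time if its bit is 1.

Let $\gamma$ be the smallest nonzero value of $\|W_S(\cdot\mid a)-W_S(\cdot\mid a')\|_\infty$ over all sets of agents $S$ and all $a,a'$, or 1 if there is none. A listener who knows the observations of $S$ compares their joint empirical distributions in the two halves of each trial. It reads 1 if they differ by more than $\gamma/2$ in some trial. This test does not depend on labels.

Consider two events for a phase.

- For every $S$, every half-trial empirical distribution is within $\gamma/5$ of its true value.
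- Whenever $j$ sends a 1 and $W_S$ depends on $a_j$, the redraw changes $W_S$ in some trial.

By Hoeffding's inequality and independence of the trials, their failure probability is $O(ue^{-cu})$ per bit, for some $c>0$. Choose $u$ for each phase in turn, so that both events hold in all phases with probability at least $1-\delta/2$. Then a listener with the observations of $S$ reads the record of every $j$ on whose action $W_S$ depends. It reads zeros in all other windows.

Agent $i$ decodes backward, starting with $S_0=\{i\}$. Suppose it knows the messages of $S_p$ and their observations through phase $N-p$. Decoding that phase gives it the messages, and the observations through phase $N-p-1$, of

$$S_{p+1}=S_p\cup\{j:W_{S_p}\text{ depends on }a_j\}.$$

Slots identify agents across phases. The sets $S_p$ stay inside the closed set $B(i)$ and grow until they are closed. Hence $S_N=B(i)$. ∎

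### A.3 Attaining the value

Fix $M$ words of length $b=\Theta(\log M)$ over an alphabet of size $20N^2$, any two of which agree in at most a $1/(10N^2)$ fraction of positions. If the constant in $b$ is large, random words have this property with positive probability, by Hoeffding's inequality. We use them as a superimposed code (Kautz and Singleton, 1964). Each agent draws one uniformly as its *identifier*. The identifiers are distinct with probability $1-O(1/M)$, and we condition on this.

**Assigning names.** Within each $G$-orbit, assign the agent names to the agents in the order of their identifiers. For any two names $j,\iota$ in one orbit, fix $\gamma_{j\iota}\in G$ with $\gamma_{j\iota}j=\iota$. An agent $i$ with private role $\iota$ and assigned name $j$ uses $\gamma_{j\iota}$ to translate the labels of $j$ into its private labels. Its translation to the true labels is then $g_i\gamma_{j\iota}$.

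These translations form an element $\lambda\in\mathcal L$, which is uniform. Indeed, the name assignment is uniform and independent of the $g_i$. Given the assignment and the private roles, the elements $g_i\gamma_{j\iota}$ are independent and uniform on $\{g\in G:gj=i\}$.

**Learning the kernels.** Run $b$ blocks. In block $\ell$, all agents first play uniformly at random for a constant number of rounds. Each then uses Lemma 9 to broadcast the $\ell$th letter of its identifier, its private role, and its actions and observations from those rounds.

Call a block *good* if the broadcast succeeds and the data are accurate enough that, for every $k$, the candidate kernel nearest to the translated empirical kernel of $B_k$ is $W_k^\lambda$. There are finitely many candidates. A constant block length therefore makes each block good with probability at least 0.95, whatever happened earlier. With probability $1-O(1/M)$, at least 90% of the blocks are good.

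On this event, consider an agent in $C_k$. An identifier held in $B_k$ has its letter present in at least 90% of the agent's decoded multisets. Any other word has its letter present in at most 20%. The agent thus recovers the identifiers of $B_k$.

At least 80% of the blocks are good and have pairwise distinct identifier letters. In each such block, the agent can attach the messages to identifiers. It can then compute the names on $B_k$, because $B_k$ is a union of orbits and a private role reveals its agent's orbit. This lets it translate the data and find $W_k^\lambda$. A majority vote over the blocks gives its own name and $W_k^\lambda$ correctly.

**Playing.** From then on, the agent plays its component of $f_k(W_k^\lambda)$ for a fixed optimal plan $f$. The preparation takes $O(\log M)$ rounds, and each later round has expected reward at least $V^*-O(1/M)$. This proves the lower bound on $V_M$ in Theorem 4.

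### A.4 The logarithm is necessary

Let $\mathcal A_1=\{\pm1\}$ and $\mathcal A_2=\{\pm1,\text{probe}\}$. The reward is 0 after a probe and $a_1a_2$ otherwise. After a probe, agent 2 sees $a_1$, flipped with probability $1/3$. Nothing else is observed. Negating all signs is the only nontrivial automorphism, and Corollary 5 gives $V^*=1$.

Let $\theta=\pm1$ be the relative sign of the agents' labels, and let $\kappa$ be the expected number of probes given $\theta=1$. By the chain rule, the relative entropy between the laws of the play in private labels under $\theta=1$ and $\theta=-1$ is at most $\kappa$. The Bretagnolle–Huber inequality gives $\mathbb P_{1}(E^c)+\mathbb P_{-1}(E)\ge e^{-\kappa}/2$ for every event $E$.

Take $E$ to be the event that the agents play equal private signs in round $t$. The expected loss in that round is then at least $e^{-\kappa}/4$. Hence the total loss is at least $\max\{\kappa/2,\,Me^{-\kappa}/4\}=\Omega(\log M)$. This completes the proof of Theorem 4. ∎

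### A.5 Proofs of Corollary 5 and Proposition 6

*Proof of Corollary 5.* Let $\bar R(a)$ be the average of $R(ka)$ over $k\in K$. Knowing $W^\lambda$ is the same as knowing the coset $K\lambda$. Given a coset $K\lambda_0$, the expected reward of $a$ is $\bar R(\lambda_0a)$. This proves the claim when there is one layer.

Otherwise there are two agents and, say, $B_1=\{1\}$. On agent 1, every $\lambda$ agrees with an automorphism. So $W_1^\lambda=W_1$, and $f_1$ is a constant action $a_1$. Since $G\subseteq K$, every coset has a representative that is the identity on agent 1. The best $f_2$ therefore earns $\max_{a_2}\bar R(a_1,a_2)$ on each coset. ∎

*Proof of Proposition 6.* Each principal chooses its own optimal plan and its own elements $\gamma_{j\iota}$. The agents first run the blocks of Appendix A.3 with different messages. Besides an identifier letter and its private role, each agent sends these choices and its principal's copy of the game. In this copy, rewards and probabilities are replaced by their ranks. The messages then come from a finite set, and isomorphisms between copies are unchanged.

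Every agent hears $B_1$. With probability $1-O(1/M)$, all agents therefore recover the copy and the choices of the member of $B_1$ with the least identifier. Each agent picks a uniformly random isomorphism from that copy to its own. The agents are now in the OP setting for a common copy and plan, and they run Appendix A.3 with fresh identifiers.

All protocol lengths can be chosen from the sizes of the game and the smallest gaps between its kernels, which do not depend on labels. The preparation still takes $O(\log M)$ rounds. ∎

## B Games with forks

### B.1 An encoding that resists tampering

Let $Y=\{\pm e_1,\dots,\pm e_L\}\subset\mathbb R^L$ be the set of *symbols*. Let $Z=\{\pm\delta_0,\dots,\pm\delta_{m-1}\}\subset\mathbb R^m$ be the set of *signed states*, where the $\delta_q$ are the standard basis vectors. For a scalar or vector function $U$ on $Y$, write $\|U\|^2=\mathbb E\|U(y)\|_1^2$ with $y$ uniform.

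**Lemma 10.** *For each $m$ there is a constant $C_m$ with the following property. For every $L=mn$ with $n\ge2$, there is a bilinear map $h:\mathbb R^L\times\mathbb R^L\to\mathbb R^m$ with $h(Y\times Y)\subseteq Z$ such that the following hold for every $\sigma\in Z$. Here $\rho=C_m\sqrt{(\log L)/L}$, and $\mathbb E_\sigma$ refers to the uniform law $P_\sigma$ on $\{(y,z)\in Y^2:h(y,z)=\sigma\}$.*

**(a)** *$P_\sigma$ has uniform marginals, and the average of all the $P_\sigma$ is uniform on $Y^2$.*

**(b)** *For $u,v:Y\to\mathbb R$, we have $|\mathbb E_\sigma[u(y)v(z)]-\mathbb Eu\,\mathbb Ev|\le\rho\|u\|\|v\|$.*

**(c)** *For symbols $\tilde y\ne\pm y$, we have $\|\mathbb E_\sigma[h(\tilde y,z)\mid y]\|_1\le\rho$. The same holds with the arguments exchanged.*

**(d)** *For mean-zero $U,V:Y\to\mathbb R^L$,*

$$\big\|\mathbb E_\sigma h(U(y),V(z))-\mathbb E\langle U(y),y\rangle\,\mathbb E\langle V(z),z\rangle\,\sigma\big\|_1\le\rho\|U\|\|V\|.$$

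*Proof.* Divide the $L\times L$ table into $m\times m$ blocks. Give each block an independent uniform shift $t\in\mathbb Z_m$, and each entry an independent uniform sign. If entry $(i,j)$ has position $(r,r')$ in its block, let $h(e_i,e_j)$ be its sign times $\delta_{r+r'+t}$, with indices modulo $m$. Every state occurs once in each row and each column of a block, which gives (a).

Put $k(y,z)=2m\mathbf 1\{h(y,z)=\sigma\}-1$. We first show that, with high probability, all maps $\varphi,\psi:Y\to Y$ and all $u,v$ satisfy

$$\Big\|\mathbb E\big[k(y,z)\,u(y)v(z)\,h(\varphi y,\psi z)\,\mathbf 1\{\varphi y\ne\pm y\text{ or }\psi z\ne\pm z\}\big]\Big\|_1\le\rho\|u\|\|v\|,\tag{2}$$

where $y,z$ are independent and uniform.

Fix $\sigma,\varphi,\psi$, one output coordinate, and Euclidean unit vectors $u,v$. Split the sum over $(y,z)$ into $(2m)^2$ parts, by signs and positions within a block. Each part has one term per block. That term involves its own block and one target block, which contains the entry for $(\varphi y,\psi z)$.

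Ignoring loops, a graph of out-degree one is 3-colorable. Split each part by such a coloring, and condition on all blocks outside one color class. The terms of that class are now independent. They also have mean zero:

- If the target is another block, then $h(\varphi y,\psi z)$ is fixed and $k(y,z)$ has mean zero.
- If the target is a different entry of the same block, then its sign is independent of the other factors.
- If the target is the same entry, then the indicator vanishes.

Each term is at most $2m|u(y)v(z)|$ in absolute value. By Hoeffding's inequality, their sum exceeds $s$ in absolute value with probability at most $2e^{-s^2/(8m^2)}$. Take a union bound over all choices, with $u,v$ ranging over $\frac14$-nets of the unit sphere. There are $e^{O(L\log L)}$ choices, so all the corresponding matrices have operator norm $O_m(\sqrt{L\log L})$. Normalizing gives (2).

The same argument applied to $k$ alone gives (b). In (c), condition on the shifts and on the signs in the row of $y$. Each coordinate is then an average of $n$ independent centered terms in $[-1,1]$, so Hoeffding's inequality and a union bound apply. For large $C_m$, all these statements hold together with positive probability.

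For (d), zero means give $\mathbb E_\sigma h(U,V)=\mathbb E[k\,h(U,V)]$. Write $U(y)=\|U(y)\|_1\,\mathbb E_\varphi[\varphi y]$ for a random map $\varphi$, and likewise for $V$ with an independent $\psi$. The outcomes with $\varphi y=\pm y$ and $\psi z=\pm z$ contribute $u(y)v(z)h(y,z)$, where $u(y)=\langle U(y),y\rangle$ and $v(z)=\langle V(z),z\rangle$. The other outcomes are bounded by (2). Finally,

$$\mathbb E[k\,uv\,h]=\sigma\,\mathbb E_\sigma[uv]-\frac1{2m}\sum_{\sigma'\in Z}\sigma'\,\mathbb E_{\sigma'}[uv].$$

By (b) and $\sum_{\sigma'}\sigma'=0$, this is within $2\rho\|U\|\|V\|$ of $\mathbb Eu\,\mathbb Ev\,\sigma$. Tripling $C_m$ proves (d). ∎

### B.2 The game

Let the automaton have column-stochastic matrices $T_\ell$, and let $w\in\{0,1\}^m$ indicate its accepting states. We construct a game with $\mathrm{val}\le V_\infty\le\mathrm{val}+6\varepsilon$. Rescaling $\varepsilon$ then gives Theorem 7.

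**Parameters.** Put $\eta=\varepsilon^2/4$. Choose $\tau>0$ small and then $L$ large, so that with $\zeta=\tau^{-4}/L$,

$$\rho\le\varepsilon/4,\qquad 2\rho\ln(2L)+\rho+2(\tau^2+3/L)^{1/8}+8\zeta\le\varepsilon\eta^2.\tag{3}$$

For rational $\rho$, properties (a)–(d) are decidable statements about real numbers. Suitable $L$, $\rho$ and $h$ can therefore be found by search.

**Actions and observations.** Let agents 1 and 2 be the fork. Every agent chooses a bit in each round and observes the bits of all agents it is prescribed to hear. In addition, agents 1 and 2 each choose a *mode*, which is a letter, *start*, or *echo*. They also choose symbols $a,b\in Y$ and observe symbols $y,z\in Y$, respectively. These are drawn as follows.

- If both choose start, then $(y,z)\sim P_{\delta_0}$.
- If both choose the letter $\ell$ and $h(a,b)=\pm\delta_q$, draw $q'$ from column $q$ of $T_\ell$. Then $(y,z)\sim P_{\pm\delta_{q'}}$, with the same sign.
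- Otherwise, $y$ and $z$ are independent and uniform.

An agent that chooses echo observes its own symbol in place of its draw.

By (a), the law of either agent's observed symbol depends only on its own action. So a set is closed exactly when it contains everyone its members are prescribed to hear. The hearing relation is thus the given one.

**Rewards.** Let $\nu$ negate all symbols, in both actions and observations. The reward is $w\cdot h(a,b)$ plus a rational bonus in $[0,\varepsilon)$. The bonus is constant on each $\nu$-orbit of joint actions and different on different orbits. The rewards then have the range stated in Theorem 7.

**Automorphisms.** The map $\nu$ is an automorphism because $h(-a,-b)=h(a,b)$. Conversely, rewards separate the orbits, so any automorphism sends each joint action to itself or to its image under $\nu$. Changing one agent's bit shows that it fixes that agent. It therefore multiplies the symbol of each action of agents 1 and 2 by a sign. These two signs agree on every joint action, so they are constant. Echo and the bits then determine its effect on all observations. Hence $G=\{1,\nu\}$.

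**Lower bound.** Fix a word. Agents 1 and 2 play start with uniform symbols. They then play the letters of the word, each time with the symbol just observed. Afterward, they play their final symbols forever. This policy is invariant under $\nu$, and its eventual expected reward is at least the word's acceptance probability. Thus $V_\infty\ge\mathrm{val}$.

### B.3 Play in private labels

Fix any joint policy. The agents heard by both 1 and 2 form a closed set containing neither of them. Condition on their private randomness, which fixes their bits. Let $\omega_1$ collect the randomness of the remaining agents heard by 1, including agent 1. Define $\omega_2$ likewise. These two collections are independent.

Let $\theta$ be the product of the signs by which OP transforms agents 1 and 2. It is uniform and independent of $(\omega_1,\omega_2)$. Let $y_s,z_s$ be the draws of round $s$ in private labels, before any replacement by echo, and put $\sigma_s=h(y_s,z_s)$.

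Let $\mathcal F^1_s$ be generated by $\omega_1,y_1,\dots,y_s$, and let $\mathcal F^2_s$ be generated by $\omega_2,z_1,\dots,z_s$. Let $\mathcal F_s$ be generated by both and by $\theta$. Agent $i$'s action in round $s$ is $\mathcal F^i_{s-1}$-measurable. With private symbols $a_s,b_s$, the reward apart from the bonus is $\theta\,w\cdot h(a_s,b_s)$.

Given $\mathcal F_{s-1}$ and $\sigma_s$, the pair $(y_s,z_s)$ has law $P_{\sigma_s}$. Moreover,

$$\mathbb E[\sigma_s\mid\mathcal F_{s-1}]=\begin{cases}\theta\delta_0&\text{if both choose start,}\\ T_\ell\,h(a_s,b_s)&\text{if both choose }\ell,\\ 0&\text{otherwise.}\end{cases}$$

Each $y_s$ is uniform and independent of $\mathcal F_{s-1}$. So for bounded $\mathcal F^1_t$-measurable $X$, the martingale $X_s=\mathbb E[X\mid\mathcal F^1_s]$ also equals $\mathbb E[X\mid\mathcal F_s]$. Given $\mathcal F_{s-1}$, its increment $\Delta_sX$ is a mean-zero function of $y_s$. The analogous statements hold for bounded $\mathcal F^2_t$-measurable $X'$.

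Expand $\mathbb E[XX']=\mathbb E[X_0X_0']+\sum_s\mathbb E[\Delta_sX\,\Delta_sX']$. Independence of $\omega_1,\omega_2$, property (b), and the Cauchy–Schwarz inequality give

$$\mathbb E[XX']\le\mathbb EX\,\mathbb EX'+\rho\|X\|_2\|X'\|_2.\tag{4}$$

Now make the same expansion from round $s$ onward, conditionally on $\mathcal F_{s-1}$ and $\sigma_s$. The increments remain centered by (a), so

$$\big\|\mathbb E[\theta\sigma_s(XX'-X_{s-1}X'_{s-1})]\big\|_1\le\rho\|X-X_{s-1}\|_2\|X'-X'_{s-1}\|_2.\tag{5}$$

### B.4 No policy does much better than a word

On $\mathbb R^m$, define the seminorm

$$\|\xi\|_*=\sup|w\cdot T_{\ell_k}\cdots T_{\ell_1}\xi|,$$

where the supremum is over all words, including the empty one. Then $\|T_\ell\xi\|_*\le\|\xi\|_*\le\|\xi\|_1$ and $\|\delta_0\|_*=\mathrm{val}$.

A small error in each round would add up without bound. To prevent this, we prove a weighted statement and charge each error to a decrease in the potential

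$$\Lambda(\alpha,\beta)=(\mathrm{val}+\varepsilon)\,\mathbb E|\alpha|\,\mathbb E|\beta|+\varepsilon\big(\mathbb E|\alpha|+\mathbb E|\beta|+\mathbb E\alpha^2+\mathbb E\beta^2\big).$$

**Proposition 11.** *Let $\alpha\in[-1,1]$ and $a\in Y$ be $\mathcal F^1_t$-measurable. Let $\beta\in[-1,1]$ and $b\in Y$ be $\mathcal F^2_t$-measurable. Then*

$$\|\mathbb E[\theta\alpha\beta\,h(a,b)]\|_*\le\Lambda(\alpha,\beta).$$

*Proof.* We use strong induction on $t$. For $t=0$, the expectation vanishes by independence of $\theta$. Let $t\ge1$.

**A bound for observed symbols.** Let $s\le t$, and let $u,v\in[-1,1]$ be measurable for $\mathcal F^1_{s-1}$ and $\mathcal F^2_{s-1}$, respectively. We claim that

$$\|\mathbb E[\theta uv\sigma_s]\|_*\le\Lambda(u,v).\tag{6}$$

Let $u^\mu$ be $u$ times the indicator that agent 1 chooses mode $\mu$ in round $s$, and define $v^\mu$ likewise. Then

$$\mathbb E[\theta uv\sigma_s]=\mathbb E[u^{\rm start}v^{\rm start}]\,\delta_0+\sum_\ell T_\ell\,\mathbb E[\theta u^\ell v^\ell h(a_s,b_s)].$$

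The term for mode $\mu$ has seminorm at most $\Lambda(u^\mu,v^\mu)$. This follows from (4) for start and from the induction hypothesis for letters. Since $\sum_\mu\Lambda(u^\mu,v^\mu)\le\Lambda(u,v)$, we obtain (6).

**Notation.** Put $\Phi=\alpha a$, $\Psi=\beta b$, and $H=\mathbb E[\theta h(\Phi,\Psi)]$. For $s\le t$, let

$$x=\mathbb E|\alpha|,\quad u_s=\mathbb E[\langle\Phi,y_s\rangle\mid\mathcal F^1_{s-1}],\quad p_s=\mathbb E|u_s|,\quad r_s=\mathbb E[|\alpha|\mathbf 1\{a\ne\pm y_s\}].$$

Define $x',v_s,p'_s,r'_s$ in the same way for agent 2. Note that $p_s\le x-r_s$ and $p_s'\le x'-r_s'$. We distinguish three cases.

**Case 1: $\min(x,x')\le2\eta$.** By (4),

$$\|H\|_1\le\mathbb E|\alpha||\beta|\le(2\eta+\rho)(x+x')\le\Lambda(\alpha,\beta).$$

**Case 2: some $s$ has $r_s,r'_s\le\eta$.** Here both agents nearly copy round $s$. Write $r=r_s$ and $r'=r'_s$, and put

$$\tilde\alpha=\langle\Phi,y_s\rangle,\qquad\Phi^\circ=\Phi-\tilde\alpha y_s,\qquad d=\mathbb E(\tilde\alpha-u_s)^2.$$

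Define $\tilde\beta,\Psi^\circ,d'$ likewise. Then $\mathbb E\|\Phi^\circ\|_1=r$ and $\mathbb Eu_s^2\le\mathbb E\alpha^2-d$, and similarly for agent 2. Consequently,

$$\Lambda(\alpha,\beta)-\Lambda(u_s,v_s)\ge\varepsilon(r+r'+d+d').\tag{7}$$

By bilinearity,

$$\begin{aligned}h(\Phi,\Psi)={}&\tilde\alpha\tilde\beta\sigma_s+v_sh(\Phi^\circ,z_s)+u_sh(y_s,\Psi^\circ)\\&+(\tilde\beta-v_s)h(\Phi^\circ,z_s)+(\tilde\alpha-u_s)h(y_s,\Psi^\circ)+h(\Phi^\circ,\Psi^\circ).\end{aligned}$$

Multiply by $\theta$, take expectations, and estimate in $\|\cdot\|_1$.

- By (5), the first term is within $\rho\sqrt{dd'}$ of $\mathbb E[\theta u_sv_s\sigma_s]$.
- In the second term, replace $\Phi^\circ$ by $\mathbb E[\Phi^\circ\mid\mathcal F^1_s]$, which has no component along $y_s$. Conditioning on $\mathcal F_{s-1},\sigma_s,y_s$ and applying (c) bounds the term by $\rho r$. Likewise, the third is at most $\rho r'$.
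- By (4), the fourth term is at most $r\sqrt{d'}+\rho\sqrt{rd'}\le(\sqrt\eta+\rho)\sqrt{rd'}$. Likewise, the fifth is at most $(\sqrt\eta+\rho)\sqrt{r'd}$.
- By (4), the last term is at most $(\eta+\rho)\sqrt{rr'}$.

The errors total at most $(\sqrt\eta+2\rho)(r+r'+d+d')$, and $\sqrt\eta+2\rho\le\varepsilon$. Now (6) and (7) give the claim.

**Case 3: $x,x'>2\eta$, and $\max(r_s,r'_s)>\eta$ for every $s$.** Independence of $\theta$ removes the initial term of the martingale expansion, so

$$H=\sum_s\mathbb E[\theta h(\Delta_s\Phi,\Delta_s\Psi)].$$

Let $S$ be a random symbol equal to $\pm a$ with probability $(1\pm\alpha)/2$. Then $\|\Delta_s\Phi\|_1$ is at most the $\ell_1$ distance between the conditional laws of $S$ given $\mathcal F^1_s$ and given $\mathcal F^1_{s-1}$. Pinsker's inequality and the chain rule for mutual information yield

$$\sum_s\mathbb E\|\Delta_s\Phi\|_1^2\le2\ln(2L),$$

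and the same bound holds for $\Psi$. Also $\mathbb E[\langle\Delta_s\Phi,y_s\rangle\mid\mathcal F_{s-1}]=u_s$. Hence (d) and the Cauchy–Schwarz inequality give

$$\Big\|H-\sum_s\mathbb E[\theta u_sv_s\sigma_s]\Big\|_1\le2\rho\ln(2L).\tag{8}$$

The vectors $u_sy_s$ are orthogonal martingale differences, and $\mathbb E\langle\Phi,u_sy_s\rangle=\mathbb Eu_s^2$. By Bessel's inequality,

$$\sum_s\mathbb Eu_s^2\le\mathbb E\alpha^2\le1,\qquad\sum_s\mathbb Ev_s^2\le\mathbb E\beta^2\le1.\tag{9}$$

In particular, the set $I=\{s:p_s\ge\tau\text{ and }p'_s\ge\tau\}$ has at most $\tau^{-2}$ elements.

*Rounds outside $I$.* Put $c_s=p_s\mathbf 1\{p_s<\tau\}$ and $\xi_s=\operatorname{sign}(u_s)y_s$, with $\operatorname{sign}(0)=1$. The $\xi_s$ are independent uniform symbols. Computing fourth moments coordinate by coordinate gives

$$\sum_sc_s^2=\mathbb E\Big\langle\Phi,\sum_sc_s\xi_s\Big\rangle\le\Big(\mathbb E\Big\|\sum_sc_s\xi_s\Big\|_4^4\Big)^{1/4}\le(\tau^2+3/L)^{1/4}.$$

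The same holds for agent 2. By (4), (9), and the Cauchy–Schwarz inequality,

$$\sum_{s\notin I}\mathbb E|u_s||v_s|\le\sum_{s\notin I}p_sp_s'+\rho\le2(\tau^2+3/L)^{1/8}+\rho.\tag{10}$$

*Rounds in $I$.* The number of $s\in I$ with $a=\pm y_s$ is at most one plus the number of pairs $s<s'$ in $I$ with $y_s=\pm y_{s'}$. Therefore

$$\sum_{s\in I}p_s\le\bar x:=x+\zeta,\qquad\sum_{s\in I}p'_s\le\bar x':=x'+\zeta.$$

We claim that $\sum_{s\in I}p_sp'_s\le\bar x\bar x'-\eta^2$. If $p'_s\le\bar x'-\eta$ for all $s\in I$, this follows from $\bar x>\eta$. Otherwise some $s_0\in I$ has $p'_{s_0}>\bar x'-\eta>\eta$. Then $r'_{s_0}<\eta$, so $r_{s_0}>\eta$ and $p_{s_0}\le\bar x-\eta$. The sum is then at most $\bar x\bar x'-\eta p'_{s_0}$, which proves the claim.

Together with (9), the claim gives

$$\sum_{s\in I}\Lambda(u_s,v_s)\le\Lambda(\alpha,\beta)+8\zeta-\varepsilon\eta^2.\tag{11}$$

Apply (6) to the rounds in $I$, and combine (8), (10) and (11). By (3), the errors total at most $\varepsilon\eta^2$. Hence $\|H\|_*\le\Lambda(\alpha,\beta)$. ∎

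### B.5 Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* Apply Proposition 11 with $\alpha=\beta=1$ to the symbols played in any round. The expected reward apart from the bonus is at most $\Lambda(1,1)=\mathrm{val}+5\varepsilon$. By (1), $V_\infty\le\mathrm{val}+6\varepsilon$. The other claims were shown in Appendix B.2. ∎

*Proof of Corollary 8.* Without a fork, $V_\infty=V^*$ is a maximum of finitely many rational numbers that can be listed from the game.

With a fork, we use the following theorem of Condon and Lipton (1989); see Madani et al. (2003) or Rote (2024) for full proofs. For every fixed $\varepsilon'\in(0,\frac12)$, it is undecidable whether a probabilistic automaton has $\mathrm{val}\ge1-\varepsilon'$ or $\mathrm{val}\le\varepsilon'$, given that one of the two holds. Take a rational $\varepsilon'\le\varepsilon/2$ and apply Theorem 7 with accuracy $\varepsilon'$. This proves undecidability.

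Finally, whether $V_M\ge M/2$ is a decidable statement about finitely many real variables. It fails for all $M$ if $V_\infty\le\varepsilon$, and it holds for some $M$ if $V_\infty\ge1-\varepsilon$. A computable bound on the least such $M$ would therefore distinguish the two cases. ∎
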